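\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite,enumerate,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LN}{L^{\natural}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\Zero}{\mathbf{0}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\Lv}{\mathbf{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\conv}{\mathbin{\square}}

\begin{document}

\title{Monotonic Control of Network-coded Two-way Relay Channels with Costly
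Overflow:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the queue monotonicity theorem of Ding,
Sadeghi and Kennedy for a discounted Markov decision process (MDP) model of
network-coded two-way relay channels (NC-TWRC). We assume that the overflow
cost $\xi_o$ exceeds the bound $\tau+\eta/2$ on the cost of sending a symbol,
which is weaker than their hypothesis, and that ties between actions are broken
in a fixed order. We show that the value function is nondecreasing and
$\LN$-convex in the two queue occupancies, and that the decision to serve a
queue is nondecreasing in its occupancy. The proof rests on the fact that two
subsets of a two-element set are nested or disjoint. One clause of the original
theorem, the $\LN$-convexity of the state-action value function in a queue and
its decision, is false as printed. We prove it away from the overflow point,
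and show that it extends to that point for all buffer sizes if and only if
$\lambda\le(1-\beta)\xi_o$, where $\lambda$ is the holding cost and $\beta$ the
discount factor.
\end{abstract}

\begin{IEEEkeywords}
discrete midpoint convexity, dynamic programming, infimal convolution,
$\LN$-convexity, monotonic optimal policy, network coding.
\end{IEEEkeywords}

\section{Introduction}

Network coding \cite{Ahlswede} allows a node to combine the messages it
forwards. In network-coded two-way relay channels (NC-TWRC), the relay serves
two users at once by broadcasting the XOR of their symbols \cite{Katti}. With
random arrivals one of the two symbols may be missing, and the relay must
choose between waiting and sending uncoded. This tradeoff was studied in
\cite{ChenONC,Hsu}. For unbounded queues without fading, Hsu et al.\ \cite{Hsu}
proved that a threshold policy is optimal by carrying submodularity and related
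inequalities through dynamic programming (DP).

Ding, Sadeghi and Kennedy \cite{DSK} analyzed a Markov decision process (MDP)
with finite buffers, fading downlinks and a separate decision for each
queue.\footnote{All numbering and all comments on proofs refer to the arXiv
preprint. The proofs in the later journal version are not compared here.} Their
basic result is Theorem~4.12, whose hypothesis and proof are reused in their
other two theorems on the relay. In the notation of Section~\ref{sec:MDP}, it
makes four assertions for each queue $i$ when $\xi_o\ge2\lambda+\eta+\tau$:
\begin{enumerate}[(i)]
\item the cost $C$ and the DP functions $Q^{(n)}$ are nondecreasing in the
occupancy $b_i$;
\item the optimal value $V^*$ is nondecreasing and convex in $b_i$;
\item the optimal decision $a_i^*$ is nondecreasing in $b_i$;
\item $C$ and $Q^{(n)}$ are $\LN$-convex in $(b_i,a_i)$.
\end{enumerate}
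The argument in \cite{DSK} uses multimodularity, a change of coordinates and a
case analysis of second differences. It has two gaps. First, convexity is
checked with the other decision frozen, but DP minimizes over that decision
too, and a minimum of convex functions need not be convex. Second, the case of
a full buffer relies on the bound $\lambda+\eta+\tau$ for the increments of the
value function, and this bound can fail.

Our aim is a proof that is both shorter and complete. Once overflowing actions
are discarded, a DP step consists of an expectation and two infimal
convolutions on $\Z^2$. All three preserve discrete midpoint convexity, and one
exchange of actions then gives the monotonic policy. No bound on value
increments is needed for (i)--(iii), and the only outside result used is the
convergence of DP. Assuming $\xi_o>\tau+\eta/2$ and a fixed tie-breaking order,
we obtain the following.
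\begin{itemize}
\item Assertions (i)--(iii) hold. Assertion (iv) holds for $C$, and it holds
for $Q^{(n)}$ once the single overflow point $(b_i,a_i)=(L_i+1,0)$ is removed
(Theorem~\ref{theo:main}).
\item At that point (iv) can be false, so the theorem cannot be proved exactly
as printed. It is true for all buffer sizes if and only if
$\lambda\le(1-\beta)\xi_o$ (Proposition~\ref{prop:boundary}).
\item The policy and value conclusions of \cite[Theorem~4.13]{DSK} follow under
its equilibrium hypothesis and a suitable tie-breaking order. Those of
\cite[Theorem~4.15]{DSK} follow for memoryless channels
(Corollaries~\ref{cor:both} and~\ref{cor:channel}). Examples show that neither
theorem is true in its printed generality.
\end{itemize}

Several ingredients are known. Midpoint convexity comes from
\cite{Favati,Fujishige}. The statement of our convolution lemma follows from
Murota's convolution theorem for $M^\natural$-convex functions \cite{Murota},
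since in two variables the two kinds of convexity agree up to a change of
coordinates \cite[Theorem~2.1 and Remark~2.2]{Moriguchi}. Chen, Hu and He
\cite{CHH} proved related two-dimensional preservation results. We use none of
these theorems and prove the lemma directly in a few lines. Treating a positive
part as a minimization is familiar from lost-sales inventory models
\cite{Zipkin}, and the exchange of actions is in the manner of Topkis
\cite{Topkis}.

Sections~\ref{sec:sys} and~\ref{sec:MDP} recall the model.
Section~\ref{sec:struct} contains the whole proof of Theorem~\ref{theo:main}.
The appendices prove the supplementary statements.

\section{System}\label{sec:sys}

\subsection{NC-TWRC with Random Arrivals and Fading}

For $i\in\{1,2\}$, let $-i$ be the other index. Symbols from user $i$ wait in
queue $i$ at the relay and leave over channel $-i$. In each decision epoch the
relay may serve neither queue, one queue, or both queues with a single coded
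broadcast.

\subsection{Assumptions}

\begin{enumerate}[{A}1]
\item (arrivals) In each epoch, $f_i\in\{0,1\}$ symbols reach queue $i$, with
$\Pr(f_i=1)=p_i$. Arrivals are independent across queues and epochs, and
independent of the channels.
\item (buffers) Queue $i$ keeps at most $L_i$ symbols after a decision. An
excess symbol is lost.
\item (channels) The channel states $g_i\in\{1,\dots,K_i\}$ are independent
Markov chains with transition probabilities $P_{g_ig_i'}$. The error
probability of channel $i$ is $P_e(g_i)\in[0,1/2]$.
\item (information) The relay sees both queues and both channel states before
it decides.
\end{enumerate}

\section{Markov Decision Process Formulation}\label{sec:MDP}

We write $\preceq$ for the componentwise order, $\ev_i$ for a unit vector and
$\One$ for the all-ones vector. A \emph{box} is a set
$[\x,\y]=\{\z\in\Z^d:\x\preceq\z\preceq\y\}$. Positive parts, minima and
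rounding of vectors are componentwise, and
$\Delta_iF(\x)=F(\x)-F(\x-\ev_i)$. Let $\Lv=(L_1,L_2)$.

\subsection{System State and Action}

A state consists of the occupancies $\bv\in\B=[\Zero,\Lv+\One]$ and the channel
states $\gv=(g_1,g_2)$. An action is a vector $\av\in\A=\{0,1\}^2$, where
$a_i=1$ means that queue $i$ is served. All four actions are allowed in every
state.

\subsection{State Transitions}

The next occupancy vector is $\min\{(\bv-\av)^+,\Lv\}+\fv$, where
$\fv=(f_1,f_2)$. The next channel state $\gv'$ is drawn according to A3.

\subsection{Immediate Cost}

The unit costs of holding, overflow, transmission and error are $\lambda>0$,
$\xi_o>\lambda$, $\tau>\lambda$ and $\eta\ge0$, respectively. The cost of one
epoch is
\[
C(\bv,\gv,\av)=h_1(b_1-a_1)+h_2(b_2-a_2)+C_t(\gv,\av),
\]
where, with $\mathcal I$ denoting an indicator,
\begin{align*}
h_i(y)&=\lambda\min\{y^+,L_i\}+\xi_o\,\mathcal I_{\{y=L_i+1\}},\\
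C_t(\gv,\av)&=\tau\max\{a_1,a_2\}+\eta a_1P_e(g_2)+\eta a_2P_e(g_1).
\end{align*}

\subsection{Objective and Dynamic Programming}

The relay minimizes its expected total cost, discounted by $\beta\in[0,1)$. DP
starts from $V^{(0)}=0$. We split its $n$th iteration into four steps:
\begin{align}
U^{(n)}(\z,\gv)&=\lambda(z_1+z_2)
   +\beta\,\E\big[V^{(n-1)}(\z+\fv,\gv')\,\big|\,\gv\big],\label{eq:U}\\
W^{(n)}(\y,\gv)&=U^{(n)}(\min\{\y^+,\Lv\},\gv)
   +\xi_o\,\#\{i:y_i=L_i+1\},\label{eq:W}\\
Q^{(n)}(\bv,\gv,\av)&=C_t(\gv,\av)+W^{(n)}(\bv-\av,\gv),\label{eq:Q}\\
V^{(n)}(\bv,\gv)&=\min_{\av\in\A}Q^{(n)}(\bv,\gv,\av).\label{eq:V}
\end{align}
Here $\z\in[\Zero,\Lv]$ and $\y\in[-\One,\Lv+\One]$. The functions $Q^{(n)}$
and $V^{(n)}$ are those of \cite{DSK}, and $Q^{(1)}=C$.

In a finite discounted MDP, $V^{(n)}$ converges to the optimal value $V^*$,
which is the unique fixed point of the iteration, and any choice of minimizers
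at the fixed point is an optimal policy \cite[Ch.~6]{Puterman}. We therefore
allow $n=\infty$, with $V^{(n-1)}=V^{(n)}=V^*$.

To resolve ties, fix any ordering of the four actions and let
$\av^{(n)}(\bv,\gv)$ be the first minimizer in \eqref{eq:V}. The optimal policy
is $\av^*=\av^{(\infty)}$.

\section{Structured Optimal Policies}\label{sec:struct}

Call a pair of points $\x,\x'\in\Z^d$ \emph{balanced} if $\x-\x'$ or $\x'-\x$
belongs to $\{0,1\}^d$. Each $\mathbf s\in\Z^d$ is the sum of exactly one
balanced pair, namely $\lceil\mathbf s/2\rceil$ and
$\lfloor\mathbf s/2\rfloor$. To \emph{balance} a pair is to replace it by the
balanced pair with the same sum. Boxes are closed under balancing.

\begin{definition}[$\LN$-convexity]\label{def:L}
Let $D\subseteq\Z^d$ be closed under balancing. A function $F\colon D\to\R$ is
$\LN$-convex if balancing a pair $\x,\x'\in D$ never increases $F(\x)+F(\x')$.
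\end{definition}

This is discrete midpoint convexity. With $F=+\infty$ outside $D$, it is
equivalent to the definition used in \cite{DSK}, that $F(\x-\zeta\One)$ be
submodular in $(\x,\zeta)$ \cite[Theorem~7.7]{Murota}. For $d=1$ it is ordinary
convexity. On a box it implies convexity in each variable, and also
submodularity:
\[
F(\x)+F(\x+\ev_j+\ev_k)\le F(\x+\ev_j)+F(\x+\ev_k),\qquad j\ne k.
\]
Affine functions are $\LN$-convex. The property is plainly kept under
translation, restriction to a box, nonnegative linear combinations and
pointwise limits.

\begin{lemma}[planar convolution]\label{lem:conv}
If $F$ and $G$ are $\LN$-convex on boxes $X,Y\subset\Z^2$, then
\[
(F\conv G)(\bv)=\min\{F(\x)+G(\y):\x\in X,\ \y\in Y,\ \x+\y=\bv\}
\]
is $\LN$-convex on the box $X+Y$.
\end{lemma}
\begin{IEEEproof}
Take minimizing decompositions $\bv=\x+\y$ and $\bv'=\x'+\y'$. Balance the pair
$\x,\x'$ into $\overline\x\succeq\underline\x$, and the pair $\y,\y'$ into
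$\overline\y\succeq\underline\y$. The differences $\overline\x-\underline\x$
and $\overline\y-\underline\y$ are indicator vectors of two subsets of
$\{1,2\}$, and these subsets are disjoint or nested. If they are disjoint, the
pair $\overline\x+\overline\y,\ \underline\x+\underline\y$ is balanced. If they
are nested, the pair $\overline\x+\underline\y,\ \underline\x+\overline\y$ is
balanced. Either pair has sum $\bv+\bv'$, and the two values of $F\conv G$ on
it add up to at most
\[
F(\overline\x)+F(\underline\x)+G(\overline\y)+G(\underline\y)
\le(F\conv G)(\bv)+(F\conv G)(\bv').
\]
\end{IEEEproof}

\subsection{Structured Properties of Dynamic Programming}

From now on we omit $\gv$ when it is fixed, and put $\Y=[-\One,\Lv]$. The
overflow cost enters the proof through the following remark.

\begin{lemma}[no overflow]\label{lem:over}
If $\xi_o>\tau+\eta/2$, every minimizer $\av$ in \eqref{eq:V} satisfies
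$\bv-\av\in\Y$.
\end{lemma}
\begin{IEEEproof}
Otherwise $b_i=L_i+1$ and $a_i=0$ for some $i$. Changing $a_i$ to $1$ lowers
$W^{(n)}(\bv-\av)$ by $\xi_o$ and raises $C_t$ by at most $\tau+\eta/2$.
\end{IEEEproof}

\subsection{Monotonic Policies in Queue States}

\subsubsection{Nondecreasing $a_i^*$ in $b_i$}

The hypothesis of the next theorem is implied by $\xi_o\ge2\lambda+\eta+\tau$.

\begin{theorem}\label{theo:main}
Let $\xi_o>\tau+\eta/2$. For $1\le n\le\infty$ and $i\in\{1,2\}$:
\begin{enumerate}[(a)]
\item $C$, $Q^{(n)}$ and $V^{(n)}$ are nondecreasing in $b_i$.
\item $V^{(n)}$ is $\LN$-convex in $\bv$, and hence in $b_i$.
\item $a_i^{(n)}$ is nondecreasing in $b_i$.
\item $Q^{(n)}$ is $\LN$-convex in $(b_i,a_i)$ on its domain with the point
$(L_i+1,0)$ removed. It is $\LN$-convex in $(b_i,a_i)$ on the whole domain, for
all values of the other variables, if and only if
\begin{equation}\label{eq:top}
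\Delta_iW^{(n)}(\y,\gv)\le\xi_o\quad
\text{for all $\gv$ and all $\y$ with $y_i=L_i$.}
\end{equation}
This condition holds for $Q^{(1)}=C$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{(a) and (b).} Suppose that $V^{(n-1)}$ is nondecreasing and $\LN$-convex
in $\bv$ for every $\gv$, as $V^{(0)}$ is. By \eqref{eq:U}--\eqref{eq:V}, the
functions $U^{(n)}$, $W^{(n)}$, $Q^{(n)}$ and $V^{(n)}$ are nondecreasing in
their queue arguments, and $U^{(n)}$ is $\LN$-convex.

Let $O$ be the zero function on $[-\One,\Zero]$. For $\y\in\Y$, the point
$\y^+$ is the least $\z\in[\Zero,\Lv]$ with $\y-\z\in[-\One,\Zero]$. The
monotonicity of $U^{(n)}$ and Lemma~\ref{lem:over} therefore give,
respectively,
\[
W^{(n)}|_\Y=U^{(n)}\conv O,\qquad
V^{(n)}=\big(W^{(n)}|_\Y\conv C_t\big)\big|_\B .
\]
The function $C_t$ is $\LN$-convex on $\A$: the only unbalanced pair is
$(1,0),(0,1)$, and balancing it saves $\tau$. By Lemma~\ref{lem:conv},
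$W^{(n)}|_\Y$ is $\LN$-convex, and then so is $V^{(n)}$. This completes the
induction. Both properties pass to the limit $V^*$, so the same step applies to
$n=\infty$.

\emph{(c).} By symmetry take $i=1$. Suppose that $\av$ is chosen at $\bv$ and
$\av'$ at $\bv+\ev_1$, with $a_1=1$ and $a_1'=0$. By Lemma~\ref{lem:over},
$\bv-\av$ and $\bv+\ev_1-\av'$ lie in $\Y$. Exchanging the two actions balances
this pair, because it keeps the sum and makes the difference $(0,a_2-a_2')$.
Hence
\begin{equation}\label{eq:swap}
W^{(n)}(\bv-\av')+W^{(n)}(\bv+\ev_1-\av)
\le W^{(n)}(\bv-\av)+W^{(n)}(\bv+\ev_1-\av').
\end{equation}
Adding $C_t(\av)+C_t(\av')$ to both sides shows that both actions are
minimizers at both states. A fixed ordering cannot then choose $\av$ at one
state and $\av'$ at the other.

\emph{(d).} With the other variables fixed, $Q^{(n)}$ is $\phi(b_i-a_i)$ plus
an affine function of $a_i$, where $\phi$ is $W^{(n)}$ as a function of $y_i$.
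Since $W^{(n)}|_\Y$ is $\LN$-convex, $\phi$ is convex on $\{-1,\dots,L_i\}$.
This includes the case $y_{-i}=L_{-i}+1$, which only adds $\xi_o$ to the case
$y_{-i}=L_{-i}$.

Balancing two points $(b_i,a_i)$ also balances their two values of $b_i-a_i$.
So $Q^{(n)}$ is $\LN$-convex on the set $b_i-a_i\le L_i$, and on the whole
domain if also
\[
\phi(L_i)-\phi(L_i-1)\le\phi(L_i+1)-\phi(L_i)=\xi_o .
\]
This is \eqref{eq:top}. It is necessary because it is the inequality required
of the pair $(L_i+1,0),(L_i,1)$. For $n=1$, its left side is at most
$\lambda<\xi_o$.
\end{IEEEproof}

The remaining question is when \eqref{eq:top} holds for $n>1$.

\begin{proposition}\label{prop:boundary}
Let $\xi_o>\tau+\eta/2$.
\begin{enumerate}[(a)]
\item If $\lambda\le(1-\beta)\xi_o$, then \eqref{eq:top} holds for
$1\le n\le\infty$.
\item If $\lambda\sum_{j=0}^{L_i-1}\beta^j>\xi_o$, then \eqref{eq:top} fails
for $L_i\le n\le\infty$.
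\end{enumerate}
Thus \eqref{eq:top} holds for all $n$ and all buffer sizes if and only if
$\lambda\le(1-\beta)\xi_o$.
\end{proposition}
Appendix~\ref{app:boundary} gives the proof.

For example, let $\lambda=\eta=1$, $\tau=2$, $\xi_o=5$, $\beta=0.9$ and
$L_i=7$. Then $\xi_o=2\lambda+\eta+\tau$, but the sum in (b) is
$10(1-0.9^7)>5.2$. For $n\ge7$, $Q^{(n)}$ is not even submodular in
$(b_i,a_i)$, whatever the arrival rates and channels. The reason is that an
extra symbol in a long queue can cost more to hold than to drop.

The numerical examples in \cite{DSK} that meet the hypothesis there use
$\lambda=0.05$, $\xi_o=4$ and $\beta\le0.97$. They fall under (a), so all of
(i)--(iv) hold for them.

\subsubsection{Nondecreasing $a_i^*$ in $(b_1,b_2)$}

An action is an \emph{equilibrium} at a state if changing one of its components
does not lower $Q^{(n)}$. In \cite[Theorem~4.13]{DSK} it is additionally
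assumed that $(0,0)$ and $(1,1)$ are equilibria whenever $\bv\preceq\Lv$.
Theorem~\ref{theo:main}(b) gives the $\LN$-convexity of $V^*$ in $\bv$ without
this assumption. The conclusion about the policy is also a quick consequence.

\begin{corollary}\label{cor:both}
Let $\xi_o>\tau+\eta/2$, and let the ordering of actions begin with
$(0,0),(1,1)$. If $(1,1)$ is an equilibrium of $Q^{(n)}$ at $\bv=\Zero$ for
every $\gv$, then the error costs vanish and $\av^{(n)}$ is nondecreasing in
$\bv$.
\end{corollary}
Appendix~\ref{app:both} gives the proof. It also treats the other clause of
that theorem, joint $\LN$-convexity in $(\bv,\av)$, which is true for $C$ and
can fail for $Q^{(n)}$.

\subsection{Monotonic Policies in Channel States}

The channels in \cite{DSK} are called Markov in one assumption and i.i.d.\ in
another. If they are memoryless, the exchange \eqref{eq:swap} applies again.

\begin{corollary}\label{cor:channel}
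Let $\xi_o>\tau+\eta/2$. For both channels, let $P_e$ be nonincreasing and let
$P_{g_ig_i'}$ not depend on $g_i$. Then, for $1\le n\le\infty$, $a_i^{(n)}$ is
nondecreasing in $(b_i,g_{-i})$ and $V^{(n)}$ is submodular in $(b_i,g_{-i})$.
If \eqref{eq:top} holds, $Q^{(n)}$ is submodular in $(b_i,g_{-i},a_i)$.
\end{corollary}
Appendix~\ref{app:channel} gives the proof. It also shows that, for channels
with memory, the hypotheses of \cite[Theorem~4.15]{DSK} do not make $a_i^*$
monotonic in $g_{-i}$.

\section{Conclusion}

When $\xi_o>\tau+\eta/2$, the optimal relay never overflows, and each DP step
reduces to an expectation and two planar convolutions. Balancing pairs of
points then proves that the value function is $\LN$-convex and that, with a
fixed tie-breaking order, each queue is served according to a threshold in its
own occupancy. Convexity of $Q^{(n)}$ at the overflow point is not needed for
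either conclusion. It holds for all buffer sizes exactly when
$\lambda\le(1-\beta)\xi_o$.

\appendices

\section{}\label{app:boundary}

\subsubsection*{Proof of Proposition~\ref{prop:boundary}}
By \eqref{eq:U} and \eqref{eq:W}, $\Delta_iW^{(n)}(\y)$ equals $0$ for $y_i=0$
and $\xi_o$ for $y_i=L_i+1$. For $1\le y_i\le L_i$, with
$\z=\min\{\y^+,\Lv\}$,
\begin{equation}\label{eq:inc}
\Delta_iW^{(n)}(\y,\gv)
=\lambda+\beta\,\E\big[\Delta_iV^{(n-1)}(\z+\fv,\gv')\,\big|\,\gv\big].
\end{equation}

(a) If $\Delta_iV^{(n-1)}\le\xi_o$ everywhere, then \eqref{eq:inc} is at most
$\lambda+\beta\xi_o\le\xi_o$. So $\Delta_iW^{(n)}\le\xi_o$ everywhere, and
\eqref{eq:Q} and \eqref{eq:V} give $\Delta_iV^{(n)}\le\xi_o$. The claim follows
by induction and passage to the limit.

(b) Put $s_k=\lambda\sum_{j=0}^{k-1}\beta^j$. We show by induction on $k\ge1$
that
\[
\Delta_iW^{(n)}(\y,\gv)\ge s_k\quad
\text{whenever $n\ge k$ and $k\le y_i\le L_i$.}
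\]
For $k=1$ this follows from \eqref{eq:inc} and monotonicity. Suppose it holds
for $k$. Let $n\ge k$ and $b_i\ge k+1$, and let $\av$ be a minimizer at $\bv$.
Then $k\le b_i-a_i\le L_i$ by Lemma~\ref{lem:over}. Using $\av$ also at
$\bv-\ev_i$ gives
\begin{equation}\label{eq:low}
\Delta_iV^{(n)}(\bv)\ge\Delta_iW^{(n)}(\bv-\av)\ge s_k .
\end{equation}
Substitution in \eqref{eq:inc} proves the claim for $k+1$, since
$s_{k+1}=\lambda+\beta s_k$. Taking $k=L_i$ proves (b).

The last assertion follows from $s_k\to\lambda/(1-\beta)$. \hfill\IEEEQED

In the example after the proposition, \eqref{eq:low} gives increments of
$V^{(n)}$ larger than $5.2$. This exceeds the bound $\lambda+\eta+\tau=4$ used
in \cite[Appendix~B]{DSK}.

\section{}\label{app:both}

\subsubsection*{Proof of Corollary~\ref{cor:both}}
At $\bv=\Zero$, the value $W^{(n)}(\bv-\av)$ is the same for all actions. The
hypothesis thus forces $\eta P_e(g_1)=\eta P_e(g_2)=0$ for every $\gv$. Since
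$W^{(n)}$ is nondecreasing, $(1,1)$ is then never worse than $(1,0)$ or
$(0,1)$. The policy chooses $(1,1)$ if $W^{(n)}(\bv)-W^{(n)}(\bv-\One)>\tau$,
and $(0,0)$ otherwise.

This difference is nondecreasing on $[\Zero,\Lv]$, because the pair
$\bv+\ev_i,\ \bv-\One$ balances to $\bv,\ \bv+\ev_i-\One$. Outside
$[\Zero,\Lv]$, Lemma~\ref{lem:over} excludes $(0,0)$. \hfill\IEEEQED

\subsubsection*{Joint convexity}
The cost $C$ is $\LN$-convex in $(\bv,\av)$. Indeed, balancing in $\Z^4$
balances the vector $\av$ and each $b_i-a_i$, while $C_t$ is $\LN$-convex and
each $h_i$ is convex.

For $Q^{(n)}$, take $\Lv=(1,1)$, $\lambda=1$, $\tau=3$, $\eta=0$, $\xi_o=5$,
$\beta=1/5$ and $p_1=p_2=1/2$. The action $(1,1)$ is always an equilibrium. So
is $(0,0)$ for $\bv\preceq\Lv$, because Appendix~\ref{app:boundary} gives
$\Delta_iW^{(n)}(\bv)\le\lambda+\beta\xi_o=2<\tau$ there. The hypotheses of
\cite[Theorem~4.13]{DSK} therefore hold.

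The values of $V^{(1)}$ at $(1,1)$, $(2,1)$, $(1,2)$ and $(2,2)$ are $2$, $4$,
$4$ and $5$. So the submodular function $V^{(1)}$ is strictly submodular on
this square, and \eqref{eq:U} yields
\[
U^{(2)}(1,0)+U^{(2)}(0,1)>U^{(2)}(0,0)+U^{(2)}(1,1).
\]
For $b_1=1$, $a_2=0$ and $b_2\le1$, we have
$Q^{(2)}=\tau a_1+U^{(2)}(1-a_1,b_2)$. Hence $Q^{(2)}$ is not submodular in
$(b_2,a_1)$, and so is not $\LN$-convex in $(\bv,\av)$.

\section{}\label{app:channel}

\subsubsection*{Proof of Corollary~\ref{cor:channel}}
Take $i=1$. Now $W^{(n)}$ does not depend on $\gv$. Passing from $\gv$ to
$\gv+\ev_2$ therefore lowers $Q^{(n)}$ by $\delta a_1$, where
$\delta=\eta(P_e(g_2)-P_e(g_2+1))\ge0$. A chosen action with $a_1=1$ remains
chosen, and $Q^{(n)}$ is submodular in $(b_1,g_2)$ and in $(g_2,a_1)$. With
Theorem~\ref{theo:main}(c) and (d), this proves the claims about $a_1^{(n)}$
and $Q^{(n)}$.

For $V^{(n)}$, let $\av$ be a minimizer at $(\bv,\gv+\ev_2)$ and $\av'$ a
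minimizer at $(\bv+\ev_1,\gv)$. It suffices to assign actions to the states
$(\bv,\gv)$ and $(\bv+\ev_1,\gv+\ev_2)$ without increasing the sum of the two
values of $Q^{(n)}$. If $a_1\le a_1'$, assign $\av$ and $\av'$, respectively.
The sum changes by $\delta(a_1-a_1')\le0$. Otherwise assign $\av'$ and $\av$.
The terms $C_t$ are then unchanged, and \eqref{eq:swap} applies.
\hfill\IEEEQED

\subsubsection*{Channels with memory}
Besides $\xi_o\ge2\lambda+\eta+\tau$, \cite[Theorem~4.15]{DSK} assumes that
$P_e$ is nonincreasing, that the transitions are stochastically nondecreasing,
and that
\[
\beta\le\frac{P_e(g)-P_e(g+1)}
{\sum_{g'}P_{gg'}\big(P_e(g')-P_e(g'+1)\big)}.
\]
Give each channel four states, with $P_e(g)=(5-g)/10$ and the convention
$P_e(5)=0$. Let state $1$ be absorbing, and let states $2$, $3$ and $4$ move to
state $3$. Take $p_1=p_2=0$, $\lambda=1$, $\tau=2$, $\eta=10$, $\xi_o=14$ and
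$\beta=0.9$. The ratio above equals $1$, and all the hypotheses hold.

At $\bv=(1,0)$, serving queue $2$ is never optimal, and sending the one symbol
has total cost $7-g_2$. If $g_2=1$, the value solves $v=\min\{6,\,1+0.9v\}$, so
$v=6$ and waiting costs $6.4$. If $g_2=2$, sending costs $5$, whereas waiting
one epoch and then sending costs $1+0.9\cdot4=4.6$. Thus $a_1^*$ falls from $1$
to $0$ when $g_2$ rises from $1$ to $2$.

\end{document}
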